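\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}

\title{How Many Neurons Do Feature Interactions Save\\Under Linear Accessibility?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a layer stores $m$ features, at most $k$ of them active at once, and that a linear probe must read each feature on every input. \citet{gkp} showed that about $k^2$ neurons are needed if the activations are linear in the features. About $k$ suffice if the activations are unrestricted. We ask what happens in between: how many neurons are needed if the activations are a sum of terms, each depending on at most $p$ features?

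We prove that the answer is essentially $k+k^2/p^2$. At fixed accuracy and for $m\ge k^2$, the lower bound holds up to a constant factor. The upper bound matches it up to a polylogarithmic factor in $m$ when $p\le k^{1/2-\Omega(1)}$, and up to $(\log m)^{O(\log\log k)}$ for every $p$. Interactions among pairs or triples therefore leave the quadratic cost in place. Interactions among about $\sqrt k$ features are necessary and sufficient to remove it.

The upper bound routes features through a tree of small linear representations, using low-degree polynomials to avoid crowded nodes. The lower bound linearizes the representation around a random input and applies Bernstein's inequality along a curve of product distributions. We also show that the construction can be made almost exactly linear on all but a tiny fraction of inputs, and we give bounds for exponentially many features.
\end{abstract}

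\section{Introduction}

The linear representation hypothesis (LRH) describes a layer of a language model as a sum of feature directions, from which later layers read features by taking inner products \citep{elhage}. \citet{gkp} pointed out that this description makes two claims, linear \emph{representation} and linear \emph{accessibility}, and that the two are expensive in combination. If at most $k$ features are active, then either claim alone can be met with about $k$ neurons, up to logarithmic factors. Meeting both takes about $k^2$.

There is an architectural reason to keep linear accessibility, since the next layer begins with a linear map. There is less reason to expect features to be written independently of one another. Indeed, \citet{polysae} report better probing performance when a sparse autoencoder keeps its linear readout but reconstructs activations with extra terms for pairs and triples of features. Such terms are usually motivated by compound meanings. But a model could also spend them on cancelling interference, and so fit its features into fewer neurons. This leads to our question:
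\begin{quote}
(*) If features must be read linearly, but can interact in groups of $p$ when they are written, how many neurons does a layer need?
\end{quote}

Two quick guesses point in opposite directions. Interference arises between pairs of features, so perhaps $p=2$ is enough to cancel it. On the other hand, the standard compact constructions solve a problem involving all of the active features at once, so perhaps $p$ must be close to $k$. We show that both guesses are wrong. The saving is a factor of about $p^2$, until it runs out at $p\approx\sqrt k$.

\subsection{Mathematical Framework}

\paragraph{Activations and probes.} We work in the framework of \citet{gkp}. Let $S_k$ be the set of $k$-sparse vectors in $[-1,1]^m$. An input has feature values $z\in S_k$, and a \textbf{representation} $f:S_k\to\RR^d$ gives the activations of $d$ neurons. The columns $b_1,\dots,b_m$ of a matrix $B\in\RR^{d\times m}$ are the \textbf{probes}. We require
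\begin{equation}\label{eq:access}
\norm{B^\top f(z)-z}_\infty<\epsilon\qquad\text{for all }z\in S_k.
\end{equation}

\paragraph{Interaction order.} For $T\subseteq[m]$, let $z_T$ be $z$ with the coordinates outside $T$ set to zero. We say that $f$ has \textbf{order} at most $p$ if
\begin{equation}\label{eq:order}
f(z)=\sum_{T\subseteq[m],\ |T|\le p}f_T(z_T)
\end{equation}
for some functions $f_T$ with values in $\RR^d$. These functions are arbitrary, and need not be continuous or efficiently computable.

A linear representation $f(z)=Az$ has order $1$, and a polynomial of degree $p$ has order at most $p$. Every representation has order at most $k$. To see this, take $f_T(z_T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(z_U)$. These terms sum to $f(z)$ by M\"obius inversion, and they vanish unless $T$ lies in the support of $z$.

\paragraph{The quantity of interest.} For $1\le p\le k$, let $d_p(m,k,\epsilon)$ be the least $d$ for which \eqref{eq:access} can be satisfied by a representation of order at most $p$. Question (*) asks for $d_p(m,k,\epsilon)$. Logarithms are base two, and implied constants are absolute unless they carry a subscript.

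\subsection{Results}

\paragraph{Past Results: The Two Extremes.} For linear representations, \citet{gkp} prove that $O(\epsilon^{-2}k^2\log m)$ neurons suffice, and that $\Omega_\epsilon(\frac{k^2}{\log k}\log\frac mk)$ are required when $m>5k^3/\epsilon^2$. They list nonlinear representations as a direction for future work. The unrestricted case is covered by a classical bound on Kolmogorov widths, which we state in a weakened form.

\begin{theorem}[\citealp{kashin,gg}]\label{thm:kashin}
There is a constant $C$ with the following property. For all $m\ge2$ and $d\ge1$, there exist $B\in\RR^{d\times m}$ and a map $x:\RR^m\to\RR^d$ such that
\[
\norm{B^\top x(z)-z}_\infty\le C\sqrt{\frac{\log m}{d}}\,\norm z_2\qquad\text{for all }z\in\RR^m.
\]
\end{theorem}

Hence $d_k(m,k,\epsilon)=O(\epsilon^{-2}k\log m)$. For binary features, the one-probe membership structure of \citet{bmrv} gives the same bound. More recently, \citet{bbkp} showed that dimension $\Theta(k\log(m/k))$ is necessary and sufficient for retrieving $k$-subsets with optimal margin. All of these results let the stored vector depend on the input in an arbitrary way. In another direction, \citet{vompa} keeps $f$ linear and obtains $d=O_\epsilon(k\log m)$ by asking only for high-probability recovery of each fixed input. We know of no earlier bounds in terms of the order $p$.

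\paragraph{Our Results: Bounded Interaction Order.} Our main results are the following two bounds.

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a constant $C$ such that for all $2\le k\le m$, $1\le p\le k$, $\epsilon\in(0,1)$, and integers $L\ge1$,
\[
d_p(m,k,\epsilon)\le\frac{(C\log m)^{3L+5}}{\epsilon^2}\left(k^{1+2^{-L}}+\frac{k^2}{p^2}\right).
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
For $k\ge64$, $m\ge k^2$, $1\le p\le k$, and $0<\epsilon\le\frac13$,
\[
d_p(m,k,\epsilon)=\Omega\left(\min\left\{m,\ \frac1{\epsilon^2}\left(k+\frac{k^2}{p^2}\right)\right\}\right).
\]
This holds even if \eqref{eq:access} is required only for $k$-sparse $z\in\{0,1\}^m$.
\end{theorem}

Since $d_p\le m$ trivially, the two bounds nearly agree in all of $k$, $p$ and $\epsilon$. If $p\le k^{1/2-\gamma}$, then taking $L=\lceil\log(1/\gamma)\rceil$ leaves a gap of $(\log m)^{O(\log(1/\gamma))}$. For arbitrary $p$, taking $L=\lceil\log\log k\rceil$ leaves a gap of $(\log m)^{O(\log\log k)}$. Taking $L$ to be an arbitrarily large constant determines the exponent across the whole range.

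\begin{corollary}\label{cor:exponent}
Fix $\epsilon\in(0,\frac13]$ and $\alpha\in[0,1]$. If $k\to\infty$ with $p=k^{\alpha+o(1)}$, $m\ge k^2$ and $\log m=k^{o(1)}$, then
\[
d_p(m,k,\epsilon)=k^{\max\{2-2\alpha,\,1\}+o(1)}.
\]
\end{corollary}

On nonnegative inputs, our construction is a polynomial of degree at most $p$. So for features in $[0,1]$, the same bounds hold with polynomial degree in place of order.

\paragraph{Further results.} In Section~\ref{sec:typical}, we show that the interactions need only rarely have an effect. Given any input distribution, the representation in Theorem~\ref{thm:upper} can be chosen to lie within $1/m$ of a linear map on almost all inputs, while still satisfying \eqref{eq:access} on every input.

In Section~\ref{sec:large}, we allow $m$ to be exponential in $k$ or larger, so that powers of $\log m$ matter. There we prove that, for $p\le\sqrt{k/200}$, the answer lies between $\Omega_\epsilon(\frac{k^2\log m}{p^4\log k})$ and $O_\epsilon(\frac{k^2\log m}{p})$. In particular, the full lower bound of \citet{gkp} extends to every constant order. We do not determine the exponent of $p$ in this regime.

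\subsection{Intuition and Proof Techniques}

A linear representation of $K$ active features costs about $K^2$ neurons. If we could spread the $k$ active features evenly over $k/K$ separate blocks, the total cost would be only $(k/K)\cdot K^2=kK$. A fixed assignment of features to blocks cannot do this, since the active features might all share a block. Interactions let a feature notice that a block is crowded and go elsewhere.

\paragraph{Upper bound sketch.} Testing whether a block has more than about $K$ of the $k$ active features takes a polynomial of degree about $\sqrt{k/K}$. This is the square-root saving familiar from the approximate degree of threshold functions \citep{paturi,ns}. With order $p$ we can thus hope for $K\approx k/p^2$, and so for $k^2/p^2$ neurons.

Two difficulties remain. A probe does not know where its feature went, so it must read every block that the feature might use. Each feature can therefore have only a few options. Also, we cannot move some features, measure the new loads, and repeat, since the degrees of the rounds would multiply.

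We address both by arranging the blocks in a shallow tree. Each test counts the features that are \emph{allowed} to reach a node, whether or not they do. No test then depends on another, and degrees add. A feature whose options are all crowded stays at its current node, and we show that few features do so. The node sizes shrink by repeated square roots, a schedule that also underlies the embedding of \citet{indyk}. Setting aside space for items that cannot be placed recalls hashing with a stash \citep{kmw}.

\paragraph{Initial attempt at lower bound.} On binary inputs, the error of each probe is a polynomial of degree $p$. It is natural to discard the interaction terms, which amounts to differentiating at $z=0$, and then apply a bound for linear representations. But $0$ is on the boundary of the domain, where a bounded polynomial can have slope of order $p^2$. The interference may grow by this factor, and we get only $k^2/p^4$.

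\paragraph{Lower bound sketch.} In the middle of an interval, Bernstein's inequality bounds the slope by order $p$. We therefore differentiate at a random input, in which each feature is active with a small probability $\rho$. This point is still close to the boundary, because we cannot lower any probability by more than $\rho$. To get around this, we move the \emph{square roots} of the probabilities along a line. Such a curve can be followed a long way in both directions, and it yields an $\ell_2$ bound on the gradient of each probe's error. The resulting linear map has small mean squared interference, and a trace inequality shows that its rank is large.

The use of Markov's and Bernstein's inequalities on Boolean polynomials is standard \citep{paturi,ns,irrry}, as is the substitution of squares in polynomial inequalities on a simplex. What we need is a version for polynomials that are known to be bounded only on sparse inputs (Lemma~\ref{lem:gradient}).

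\subsection{Contributions: Implications for the Linear Representation Hypothesis}

Our lower bound shows that the quadratic cost of linear accessibility does not depend on exact linearity. It survives arbitrary nonlinear encodings of individual features, together with arbitrary corrections for every pair and triple. In particular, the degree-three model of \citet{polysae} cannot avoid it.

Our upper bound shows that a simple mechanism is nearly optimal at every order. Each feature has a short list of directions, and its weight shifts among them according to how crowded they are. This mechanism can be dormant on typical inputs. So an excellent linear fit to sampled activations does not imply that a layer is subject to the worst-case capacity limit for linear representations.

\section{Upper Bound Proof}\label{sec:upper}

We derive Theorem~\ref{thm:upper} from the following statement, in which $K$ is the number of active features that a leaf of the tree can hold.

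\begin{proposition}\label{prop:tree}
Let $\epsilon\in(0,1)$, and let $K$ and $k$ be powers of two with $2\le K<k\le2m$. Let $L$ be the least integer with $K^{2^L}\ge k$. Then \eqref{eq:access} can be satisfied by a representation of order at most $C_0\sqrt{k/K}\log^2m$ with
\[
d\le\epsilon^{-2}(C_0\log m)^{3L+1}kK,
\]
where $C_0$ is an absolute constant.
\end{proposition}

We use three standard ingredients. The first supplies the directions inside a block.

\begin{lemma}[see \citealp{gkp}, Lemma 5]\label{lem:incoherent}
For $m\ge2$ and $\mu\in(0,1)$, there are $m$ unit vectors in dimension $O(\mu^{-2}\log m)$ whose pairwise inner products are less than $\mu$ in absolute value.
\end{lemma}

The second tests whether a block is crowded.

\begin{lemma}[Polynomial gates]\label{lem:gate}
For $0<M\le k$ and $\delta\in(0,\frac12)$, there is a polynomial $\phi:[0,k]\to[0,1]$ of degree $O(\sqrt{k/M}\log\frac1\delta)$ such that $\phi\ge1-\delta$ on $[0,M/12]$ and $\phi\le\delta$ on $[M,k]$.
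\end{lemma}

\begin{proof}
Let $n=\lceil2\sqrt{k/M}\rceil\le3\sqrt{k/M}$. Write $\ell=k\sin^2\theta$, and consider the normalized Fej\'er kernel
\[
\psi(\ell)=\frac1{n^2}\sum_{a,b=1}^n\cos\big(2(a-b)\theta\big)=\frac{\sin^2n\theta}{n^2\sin^2\theta}.
\]
This is a polynomial of degree less than $n$ in $\cos2\theta=1-2\ell/k$, with values in $[0,1]$. For $\ell\ge M$, we have $\psi(\ell)\le k/(n^2M)\le\frac14$. Next, $1-\cos2s\theta\le2s^2\sin^2\theta$ for integers $s$, and the average of $(a-b)^2$ is $(n^2-1)/6$. So for $\ell\le M/12$,
\[
1-\psi(\ell)\le\frac{n^2\ell}{3k}\le\frac{3\ell}{M}\le\frac14.
\]
Let $\phi(\ell)$ be the probability that more than half of $r=\lceil8\ln(1/\delta)\rceil$ independent coins of bias $\psi(\ell)$ land heads. This is a polynomial of degree at most $rn$, and Hoeffding's inequality gives both bounds with error $e^{-r/8}\le\delta$.
\end{proof}

The third, the usual random construction of a disperser, ensures that few features run out of options. From now on, $D=\lceil2\log m\rceil$.

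\begin{lemma}[Random lists]\label{lem:lists}
Let $\lambda$ be a positive integer and $q=24D\lambda$. Independently for each $j\in[m]$, let $\Gamma(j)$ be the set of values seen in $D$ independent uniform draws from $[q]$. With probability at least $1-2^{-q}$, every $O\subseteq[q]$ with $|O|\le q/2$ contains $\Gamma(j)$ for fewer than $96\lambda$ features $j$.
\end{lemma}

\begin{proof}
Put $r=96\lambda$, and take a union bound over $O$ and over sets of $r$ features. Since $m\le2^{D/2}$, the failure probability is at most $2^qm^r2^{-Dr}\le2^{q-Dr/2}=2^{-q}$.
\end{proof}

We now prove Proposition~\ref{prop:tree}.

\paragraph{Building the tree.} Set $K_0=k$, and $K_t=K^{2^{L-t}}$ for $1\le t\le L$. By the choice of $L$, we have $K_{t+1}<K_t\le K_{t+1}^2$ for $0\le t<L$. Thus $\lambda_t=K_t/K_{t+1}$ is an integer with $\lambda_t\ge2$ and $\lambda_t^2\le K_t$.

Let $q_t=24D\lambda_t$, and draw lists $\Gamma_t(j)\subseteq[q_t]$ as in Lemma~\ref{lem:lists}, independently for each $t<L$. The conclusion of that lemma fails for some $t$ with probability at most $Lm^{-96}<\frac12$. Fix lists for which it holds for all $t$.

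The nodes at depth $t$ are the sequences $v=(c_0,\dots,c_{t-1})\in[q_0]\times\dots\times[q_{t-1}]$, and the leaves are at depth $L$. There are
\[
n_t=(24D)^t\,k/K_t
\]
nodes at depth $t$. Since $L\le1+\log\log k$, the total number $N$ of nodes satisfies $\log N=O(\log m)$.

Call feature $j$ \textbf{eligible} at $v$ if $c_s\in\Gamma_s(j)$ for all $s<t$. Every feature is eligible at the root, and at no more than $1+D+\dots+D^L\le2D^L$ nodes in all. The \textbf{load} of $v$ on input $z$ is
\[
\ell_v=\sum_{j\text{ eligible at }v}|z_j|\ \in[0,k].
\]

\paragraph{Routing the features.} We describe a random experiment for each fixed $z$. The representation will be an expectation over this experiment, and so will be deterministic.

Let $\phi_t$ be given by Lemma~\ref{lem:gate} with $M=K_t$ and $\delta=1/(Nm^4)$. The root is always \textbf{open}. Each node $v$ at depth $t\ge1$ is independently open with probability $\phi_t(\ell_v)$, and is closed otherwise. Say that $v$ \textbf{errs} if it is open with $\ell_v>K_t$, or closed with $\ell_v\le K_t/12$. With probability at least $1-m^{-4}$, no node errs.

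Each feature $j$ starts at the root and repeatedly moves to the first open child at which it is eligible. It stops when there is no such child. Let $v(j)$ be the node where it stops. Define the capacities $\kappa_t=96\lambda_t$ for $t<L$, and $\kappa_L=K$.

\begin{lemma}\label{lem:capacity}
If no node errs, then $\sum_{j:\,v(j)=v}|z_j|\le\kappa_t$ for every node $v$ at depth $t$.
\end{lemma}

\begin{proof}
No feature reaches a closed node, so we may assume that $v$ is open. Then $\ell_v\le K_t$, which settles the case $t=L$.

Suppose that $t<L$. A feature eligible at $v$ is eligible at no more than $D$ of its children, so the loads of the children sum to at most $DK_t$. Each closed child has load greater than $K_{t+1}/12$. Hence the set $O\subseteq[q_t]$ of closed children has size at most $12D\lambda_t=q_t/2$. A feature $j$ that stops at $v$ has $\Gamma_t(j)\subseteq O$. By Lemma~\ref{lem:lists} there are fewer than $96\lambda_t$ such features, and each has $|z_j|\le1$.
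\end{proof}

\paragraph{The representation and its probes.} Give each node its own block of coordinates. In the block of a node $v$ at depth $t$, choose unit vectors $a_1^v,\dots,a_m^v$ by Lemma~\ref{lem:incoherent}, with
\[
\mu_t=\frac{\epsilon}{4D^L\kappa_t}.
\]
Define
\[
X=\sum_{j=1}^mz_j\,a_j^{v(j)},\qquad f(z)=\EE[X],\qquad b_i=\sum_{v:\ i\text{ eligible at }v}a_i^v.
\]
Feature $i$ is always eligible at $v(i)$, and different blocks are orthogonal. Therefore
\[
\langle b_i,X\rangle-z_i=\sum_{v:\ i\text{ eligible at }v}\ \ \sum_{j\ne i:\ v(j)=v}z_j\langle a_i^v,a_j^v\rangle.
\]
If no node errs, then by Lemma~\ref{lem:capacity} each inner sum has absolute value at most $\mu_t\kappa_t=\epsilon/(4D^L)$. The total is then at most $\epsilon/2$. In every outcome, the total is at most $k\max_t\mu_t\le k\epsilon/4$. Taking expectations gives
\[
|\langle b_i,f(z)\rangle-z_i|\le\frac\epsilon2+\frac1{m^4}\cdot\frac{k\epsilon}4<\epsilon,
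\]
which is \eqref{eq:access}.

\paragraph{Bounding the order.} We have $f(z)=\sum_{j,v}z_j\Pr[v(j)=v]\,a_j^v$, where $v$ ranges over the nodes at which $j$ is eligible. The event $v(j)=v$ holds exactly when
\begin{enumerate}
\item[(i)] the nodes on the path to $v$ are open,
\item[(ii)] their earlier siblings at which $j$ is eligible are closed, and
\item[(iii)] the children of $v$ at which $j$ is eligible are closed.
\end{enumerate}
These conditions prescribe the states of at most $D$ nodes at each depth. By independence, $\Pr[v(j)=v]$ is a product of factors $\phi_t(\ell_u)$ and $1-\phi_t(\ell_u)$, with at most $D$ factors for each $t$. Each load is linear in $|z_1|,\dots,|z_m|$, so the product is a polynomial in these quantities of degree at most
\[
D\sum_{t=1}^LO\left(\sqrt{k/K_t}\,\log\frac1\delta\right)=O\left(\sqrt{k/K}\,\log^2m\right).
\]
Here we used $K_t\ge2K_{t+1}$ and $\log\frac1\delta=O(\log m)$. The factor $z_j$ raises the order by at most one.

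\paragraph{Counting neurons.} For $t<L$, the inequality $\lambda_t^2\le K_t$ gives $n_t\kappa_t^2\le96^2(24D)^tk$. At the leaves, $n_L\kappa_L^2=(24D)^LkK$. Hence
\[
d=\sum_{t=0}^Ln_t\cdot O\left(\frac{D^{2L}\kappa_t^2\log m}{\epsilon^2}\right)=O\left(\frac{24^LD^{3L}\,kK\log m}{\epsilon^2}\right).
\]
This proves Proposition~\ref{prop:tree}. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}.} Round $k$ up to a power of two. Then $k\le2m$, and the claimed bound changes by a factor of at most $4$. Let $K$ be the least power of two with
\begin{equation}\label{eq:K}
K\ge\max\left\{2,\ k^{2^{-L}},\ \frac{C_0^2\,k\log^4m}{p^2}\right\}.
\end{equation}
If $K<k$, apply Proposition~\ref{prop:tree}. By \eqref{eq:K}, its tree has depth at most $L$, and its representation has order at most $p$. If $K\ge k$, let the columns of $A$ be the vectors of Lemma~\ref{lem:incoherent} with $\mu=\epsilon/k$, and take $f(z)=Az$ and $B=A$. This satisfies \eqref{eq:access} with $O(\epsilon^{-2}kK\log m)$ neurons. In both cases the theorem follows, because
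\[
kK=O\left(\left(k^{1+2^{-L}}+\frac{k^2}{p^2}\right)\log^4m\right).\tag*{\qed}
\]

\section{Lower Bound Proof}\label{sec:lower}

Throughout this section, $k\ge64$, $m\ge k^2$ and $1\le p\le k$. Call a polynomial $P$ on $\RR^m$ \textbf{admissible} if it is multilinear, has degree at most $p$, and satisfies $|P(x)|\le1$ for every $k$-sparse $x\in\{0,1\}^m$. We will bound the gradient of an admissible polynomial, and then apply the bound to the error of each probe.

We use two classical inequalities \citep[see][Chapter 5]{be}. If $Q$ is a univariate polynomial of degree at most $n$, and $|Q|\le M$ on an interval of length $s$, then
\begin{align*}
|Q'|&\le2n^2M/s\quad\text{throughout the interval}&&\text{(Markov)},\\
|Q'|&\le2nM/s\quad\ \text{at its midpoint}&&\text{(Bernstein)}.
\end{align*}

\paragraph{From sparse inputs to product distributions.} For $\pi\in[0,1]^m$, write $x\sim\pi$ when the $x_j$ are independent bits with means $\pi_j$. For multilinear $P$, we have $P(\pi)=\EE_{x\sim\pi}P(x)$. Let
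\[
\Delta=\Big\{\pi\in[0,1]^m:\ \sum_j\pi_j\le k/8\Big\}.
\]

\begin{lemma}\label{lem:extend}
If $P$ is admissible, then $|P|\le\frac98$ on $\Delta$. Moreover, if $\sum_j\pi_j\le k/32$, then $\EE_{x\sim\pi}P(x)^2\le2$.
\end{lemma}

\begin{proof}
For $|T|\le p$, the coefficient of $\prod_{j\in T}x_j$ in $P$ is $\sum_{U\subseteq T}(-1)^{|T\setminus U|}P(\one_U)$, which has absolute value at most $2^{|T|}$. So every binary $x$ with $W$ ones satisfies $|P(x)|\le3^W$. If $W>k$, then $3^W\le2^{-k}6^W$ and $9^W\le2^{-k}18^W$. Also, for $x\sim\pi$ and $c\ge1$, we have $\EE\,c^W\le\exp\big((c-1)\sum_j\pi_j\big)$. Under the respective hypotheses, it follows that
\begin{align*}
\EE|P(x)|&\le1+2^{-k}e^{5k/8}\le\tfrac98,\\
\EE P(x)^2&\le1+2^{-k}e^{17k/32}\le2.\qedhere
\end{align*}
\end{proof}

\paragraph{Bounding the gradient.} Set $\rho=k/(32m)$ and $h=\lceil k/8\rceil$.

\begin{lemma}\label{lem:gradient}
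If $P$ is admissible, then $g=\nabla P(\rho\one)$ satisfies
\begin{enumerate}
\item[(i)] $|g_j|\le\frac94$ for all $j$,
\item[(ii)] $\sum_{j\in H}|g_j|\le9p^2$ whenever $|H|\le h$,
\item[(iii)] $\norm g_2^2\le1400\,m\min\{p^2/k^2,\ 1/k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Establishing (i).} By multilinearity, $g_j$ is the difference between the values of $P$ at the two points obtained from $\rho\one$ by setting coordinate $j$ to $1$ and to $0$. Both points lie in $\Delta$, so Lemma~\ref{lem:extend} applies.

\medskip\noindent\textbf{Establishing (ii).} Let $H'\subseteq H$. For $t\in[0,\frac12]$, the point $\rho\one+t\one_{H'}$ lies in $\Delta$, since $k/32+h/2\le k/8$. Markov's inequality at $t=0$ gives $|\sum_{j\in H'}g_j|\le4p^2\cdot\frac98$. Apply this separately to the positive and the negative entries of $g$ in $H$.

\medskip\noindent\textbf{Establishing (iii).} Let $x\sim\rho\one$. The variables $(x_j-\rho)/\sqrt{\rho(1-\rho)}$ are orthonormal, and their inner products with $P(x)$ are $\sqrt{\rho(1-\rho)}\,g_j$. Bessel's inequality and Lemma~\ref{lem:extend} give $\rho(1-\rho)\norm g_2^2\le2$. Thus $\norm g_2^2\le128m/k$.

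For the other bound, let $H$ index the $h$ entries of $g$ that are largest in absolute value, and put $u=g-g_H$. By (i) and (ii),
\[
h\norm u_\infty^2\le\norm{g_H}_2^2\le\tfrac94\cdot9p^2\le21p^2.
\]
If $\norm u_2^2\le h\norm u_\infty^2$, then $\norm g_2^2\le42p^2$, which suffices because $m\ge k^2$.

Otherwise, let $w=\sqrt{k/32}\,u/\norm u_2$. Then $\norm w_\infty\le\sqrt{k/(32h)}\le\frac12$. Consider the curve
\[
\pi_j(t)=(\sqrt\rho+tw_j)^2,\qquad t\in[-1,1].
\]
Its coordinates lie in $[0,1]$, and $\sum_j\pi_j(t)\le2\rho m+2\norm w_2^2=k/8$. So the curve stays in $\Delta$. The polynomial $Q(t)=P(\pi(t))$ has degree at most $2p$, and is bounded by $\frac98$ in absolute value on $[-1,1]$. Bernstein's inequality now gives
\[
\frac{k}{16\sqrt m}\norm u_2=2\sqrt\rho\,\langle w,g\rangle=Q'(0)\le\frac{9p}4.
\]
Hence $\norm u_2\le36p\sqrt m/k$, and
\[
\norm g_2^2\le21p^2+\frac{1296p^2m}{k^2}\le\frac{1400p^2m}{k^2}.\qedhere
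\]
\end{proof}

\paragraph{Extracting a linear representation.} Suppose that $f$ has order at most $p$, and satisfies \eqref{eq:access} on $k$-sparse binary inputs with $\epsilon\le\frac13$. On binary inputs, each term $f_T$ in \eqref{eq:order} agrees with a multilinear polynomial in the variables of $T$. Summing these gives a multilinear map $\tilde f:\RR^m\to\RR^d$ of degree at most $p$ that agrees with $f$ on $k$-sparse binary inputs. For every $i$, the polynomial
\[
P_i(x)=\frac{\langle b_i,\tilde f(x)\rangle-x_i}{\epsilon}
\]
is admissible. Let $A\in\RR^{d\times m}$ be the Jacobian of $\tilde f$ at $\rho\one$, and let $G$ be the matrix whose $i$-th row is $\nabla P_i(\rho\one)$. Then
\begin{equation}\label{eq:J}
J:=B^\top A=I+\epsilon G
\end{equation}
has rank at most $d$. By Lemma~\ref{lem:gradient}(i), its diagonal entries are at least $1-\frac94\epsilon\ge\frac14$.

\paragraph{Proof of Theorem~\ref{thm:lower}.} Write $\beta=\min\{p^2/k^2,1/k\}$. We have $\tr J\ge m/4$. By Lemma~\ref{lem:gradient}(iii),
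\[
\norm J_F^2\le2m+2\epsilon^2\norm G_F^2\le2m+2800\,\epsilon^2m^2\beta.
\]
The trace of $J$ is at most the sum of its singular values, of which at most $d$ are nonzero. So Cauchy--Schwarz gives $(\tr J)^2\le d\norm J_F^2$, and
\[
d\ge\frac{m^2/16}{2m+2800\,\epsilon^2m^2\beta}=\Omega\left(\min\left\{m,\frac1{\epsilon^2\beta}\right\}\right).
\]
Finally, $1/\beta\ge\frac12(k+k^2/p^2)$. \qed

\section{Linearity on typical inputs}\label{sec:typical}

Evidence for linear representation usually comes from fitting a linear model to sampled activations. We now show that such a fit can miss all of the interactions in our construction.

\begin{proposition}\label{prop:typical}
Let $p\le\sqrt k$, and let $\mathcal D$ be any distribution on $S_k$. The representation $f$ in Theorem~\ref{thm:upper} can be chosen so that, for some matrix $A$ with unit columns,
\[
\Pr_{z\sim\mathcal D}\left[\norm{f(z)-Az}_2>\frac1m\right]\le m^{-k/p^2}.
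\]
\end{proposition}

\begin{proof}
If $K\ge k$ in the proof of Theorem~\ref{thm:upper}, then $f$ is linear. Otherwise we use the notation of Section~\ref{sec:upper}. Let $v^*(j)$ be the leaf that feature $j$ reaches when all nodes are open, and let the $j$-th column of $A$ be $a_j^{v^*(j)}$.

Call $z$ \emph{balanced} if $\ell_v\le K_t/12$ for every node $v$ at every depth $t\ge1$. For balanced $z$, all nodes are open with probability at least $1-m^{-4}$, and in that case $X=Az$. In every outcome, $\norm{X-Az}_2\le2k$. Hence $\norm{f(z)-Az}_2\le2k/m^4\le1/m$.

It remains to choose lists for which most inputs are balanced. Fix $z$ and a node $v$ at depth $t\ge1$. Over the random choice of lists, features are eligible at $v$ independently, each with probability at most
\[
\prod_{s<t}\frac D{q_s}=\frac{K_t}{24^tk}.
\]
Thus $\ell_v$ is a sum of independent variables in $[0,1]$, and its mean is at most $K_t/24$. The Chernoff bound gives $\Pr[\ell_v>K_t/12]\le e^{-K_t/72}\le e^{-K/72}$.

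The expected $\mathcal D$-mass of unbalanced inputs is therefore at most $Ne^{-K/72}$. With probability at least $\frac12$, this mass is at most $2Ne^{-K/72}$. The conclusion of Lemma~\ref{lem:lists} holds at all depths with probability greater than $\frac12$, so some choice of lists has both properties. Finally, $\log N=O(\log m)$, while \eqref{eq:K} gives $K\ge C_0^2(k/p^2)\log m$ with $k/p^2\ge1$. Taking $C_0$ large enough makes $2Ne^{-K/72}\le m^{-k/p^2}$.
\end{proof}

\begin{remark}
The proposition implies that the linear map $A$ serves well on most inputs, in line with the high-probability guarantees of \citet{vompa}. But if $d$ is below the bound of Theorem~\ref{thm:lower} for order $1$, then no choice of probes makes $A$ work on all inputs. The interactions repair the rare failures.
\end{remark}

\section{Exponentially many features}\label{sec:large}

When $\log m$ is comparable to $k$ or larger, the logarithmic factors in Theorem~\ref{thm:upper} outweigh its savings. In this regime we can recover the correct dependence on $m$, at the cost of a gap in the dependence on $p$.

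\begin{theorem}\label{thm:large}
For all $m\ge2$, $1\le p\le k\le m$ and $\epsilon\in(0,1)$,
\[
d_p(m,k,\epsilon)=O\left(\frac{k^2\log m}{p\,\epsilon^2}\right).
\]
If in addition $\epsilon\le\frac13$, $m\ge k^3/\epsilon^2$ and $p^2\le k/200$, then
\[
d_p(m,k,\epsilon)=\Omega\left(\frac{k^2\log m}{p^4\epsilon^2\log(k/\epsilon)}\right).
\]
\end{theorem}

For the lower bound, we follow \citet{gkp} in combining Tur\'an's theorem with the next result, now applied to the matrix in \eqref{eq:J}.

\begin{lemma}[\citealp{alon}, Theorem 9.3]\label{lem:alon}
Let $1/\sqrt n<\eta<\frac12$. An $n\times n$ real matrix with unit diagonal, and with off-diagonal entries of absolute value at most $\eta$, has rank $\Omega\big(\frac{\log n}{\eta^2\log(1/\eta)}\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\textbf{Upper bound.} Take $B$ and $x$ from Theorem~\ref{thm:kashin}. Given $z\in S_k$, pad its support with blanks to get exactly $k$ items, and choose $p$ of these uniformly without replacement. Let $R$ be the set of features chosen, so that $\EE z_R=\frac pkz$. Define $f(z)=\frac kp\,\EE\,x(z_R)$. Since $\norm{z_R}_2\le\sqrt p$,
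\[
\norm{B^\top f(z)-z}_\infty\le\frac kp\cdot C\sqrt{\frac{p\log m}{d}},
\]
which is less than $\epsilon$ for a suitable $d=O(k^2\log m/(p\epsilon^2))$.

To bound the order, let $u_j$ be the indicator that $z_j\ne0$. For $|T|\le p$,
\[
\Pr[R=T]=\binom kp^{-1}\binom{k-\sum_ju_j}{p-|T|}\prod_{j\in T}u_j.
\]
This is a polynomial in $u$ of degree at most $p$, and each of its monomials includes all of the variables in $T$. Hence $\Pr[R=T]\,x(z_T)$ is a sum of terms that each depend on at most $p$ coordinates, and so is $f$.

\medskip\noindent\textbf{Lower bound.} The hypotheses imply those of Section~\ref{sec:lower}, so we can take $J=I+\epsilon G$ as in \eqref{eq:J}. By Lemma~\ref{lem:gradient}(ii), each row of $G$ has at most $h-1$ entries whose absolute value exceeds $72p^2/k$. Form a graph on $[m]$ by joining $i\ne j$ whenever $|G_{ij}|$ or $|G_{ji}|$ exceeds this value. Its average degree is at most $2(h-1)$. By Tur\'an's theorem, it has an independent set of size $n\ge m/(2h-1)\ge m/k$.

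Take the principal submatrix of $J$ on this set, and divide each row by its diagonal entry, which is at least $\frac14$. The result has rank at most $d$ and unit diagonal. Its other entries are at most $\eta=288p^2\epsilon/k$ in absolute value. The hypotheses give
\[
\frac1{\sqrt n}\le\frac\epsilon k<\eta\le0.48\qquad\text{and}\qquad\log n\ge\tfrac23\log m.
\]
Lemma~\ref{lem:alon} now yields the claimed bound.
\end{proof}

\section{Discussion}

Interaction order gives a scale running from linear representations to arbitrary ones. Along this scale, the cost of linear accessibility falls as $k^2/p^2$ until it reaches about $k$. In particular, a layer can come close to the efficiency of compressed sensing with terms that each involve only about $\sqrt k$ of its $k$ active features.

Several questions remain open. Near $p=\sqrt k$, our bounds differ by $(\log m)^{O(\log\log k)}$, because each level of the tree costs a power of $\log m$. We do not know whether a polylogarithmic loss is achievable there. For exponentially many features, Theorem~\ref{thm:large} leaves the exponent of $p$ between $1$ and $4$. Finally, \citet{gkp} show that their lower bound persists when probes need only classify binary features, or are followed by a monotone activation. Our argument needs the probe errors to be bounded on both sides, so it does not cover that setting. It would be interesting to know whether low-order interactions and an activation function can together achieve a saving that neither achieves alone.

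\end{document}
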